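# Optimal speed-up of qubit state preparation by quantum feedback with a time delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instantaneous feedback doubles the rate at which a continuous measurement purifies a qubit. We study the largest long-time speed-up $S(\tau)$ available to any controller that receives the record after a delay $\tau$. We assume an efficient measurement of strength $\gamma$, no other decoherence, arbitrarily fast rotations, and a final rotation conditioned on the whole record. We prove that the open-loop optimum is $4/3$, and that $4/3<S(\tau)<2$ for every finite nonzero delay. Explicit protocols and matching bounds give $S=2-2c_*\gamma\tau+O(\gamma^2\tau^2)$ for short delays, where $c_*=1+\min_x(\sin x)/x$, and $S=4/3+[10+o(1)]e^{-4\gamma\tau}$ for long delays. The short-delay law is attained by spinning the measurement axis about the estimated state. If the detector must stay on and the final rotation is also delayed, a speed-up over unaided measurement survives at every finite delay, and the short-delay law is unchanged to first order.

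## 1. Motivation

Every feedback loop has a delay. In quantum control this is especially harmful, because the measurement keeps disturbing the system while its results are in transit. Combes and Wiseman [1] compared several imperfections in the rapid state preparation (RSP) of a qubit and found delay to be the most damaging. They treated constant-gain Markovian feedback to first order in the delay. They also doubted that Markovian or Bayesian feedback could achieve RSP outside that regime. Here we ask what the best possible controller can do, at any delay.

A qubit starts in the completely mixed state, and $J_z$ is monitored with unit efficiency. There is no other decoherence, and arbitrary rotations may be applied. In the Heisenberg picture with respect to these rotations the measured observable is $J=n(t)\cdot\sigma/2$, for a unit vector $n(t)$. The state $\rho$, with Bloch vector $b$, and the record $R$ obey
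$$
\begin{aligned}
d\rho&=2\gamma\left(J\rho J-\tfrac14\rho\right)dt+\sqrt{2\gamma}\,\big(J\rho+\rho J-(n\cdot b)\rho\big)\,dW,\\
dR&=\sqrt{2\gamma}\,n\cdot b\,dt+dW .
\end{aligned}\tag{1}
$$
A *protocol with delay* $\tau$ is any measurable rule that chooses $n(t)$ from $t$ and the record up to time $t-\tau$. Open-loop control corresponds to $\tau=\infty$.

As in [1], the figure of merit is the mean length of the Bloch vector. This equals the mean $x$ component if we turn off the detector at time $T$, wait for the record, and apply one conditional rotation. Define
$$
\epsilon_\tau(T)=\inf_{\rm protocols}\big(1-\mathbb E|b(T)|\big),\qquad
S(\tau)=\lim_{T\to\infty}\frac{-\ln\epsilon_\tau(T)}{\gamma T}.\tag{2}
$$
With a fixed axis the error is $\operatorname{erfc}\sqrt{\gamma T}$ [1], so $S$ is the usual asymptotic speed-up.

Jacobs' protocol gives $S(0)=2$ [2], and was proved optimal in [3, 4]. Random open-loop rotations achieve $4/3$ [5], as does sharing the measurement strength among three orthogonal axes [6]. Optimal control with an inefficient detector and no delay was studied in [7, 8], and its long-time exponents were recently determined by Liu *et al.* [9]. With delay, the optimal performance is known for linear quantum systems [10]. For spins there are stability theorems [11] and studies of particular controllers [1, 12]. We know of no earlier sharp bound on the purification rate over all delayed protocols.

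Let $x_*\approx4.4934$ be the positive minimizer of $(\sin x)/x$, and put $c_*=1+(\sin x_*)/x_*\approx0.7828$.

**Theorem 1.** *In the model above, the limit $S(\tau)$ exists for $0\le\tau\le\infty$ and is non-increasing in $\tau$.*

*(a) Every open-loop protocol has error at least $e^{-4\gamma T/3}/(3+2\gamma T)$, and $S(\infty)=4/3$.*

*(b) As $\gamma\tau\to0$,*
$$S(\tau)=2-2c_*\gamma\tau+O(\gamma^2\tau^2).$$
*If only rotations about $y$ are allowed, so that $n$ stays in the $x$–$z$ plane, then the upper and lower limits in (2) are both $2-4\gamma\tau+O(\gamma^2\tau^2)$.*

*(c) As $\gamma\tau\to\infty$,*
$$S(\tau)=\tfrac43+[10+o(1)]\,e^{-4\gamma\tau}.$$

*In particular, by monotonicity, $4/3<S(\tau)<2$ whenever $0<\tau<\infty$.*

We also consider a detector that cannot be turned off. The final rotation is then delayed too. The error becomes $1-\mathbb E[m\cdot b(T)]$, where the unit vector $m$ depends on the record up to $T-\tau$. Let $S_{\rm on}(\tau)\le S(\tau)$ be the corresponding lower limit in (2).

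**Theorem 2.** *With the detector left on, and the other assumptions unchanged, $S_{\rm on}(\tau)>1$ for every finite $\tau$. Moreover $S_{\rm on}(\tau)=2-2c_*\gamma\tau+o(\gamma\tau)$ as $\gamma\tau\to0$.*

Section 2 reduces the problem to one about pure states and solves the open-loop case. Short and long delays are treated in Secs. 3 and 4, and Theorem 2 is proved in Sec. 5. We then compare the constraints. **In Secs. 2–5 time is measured in units where $2\gamma=1$.** Constants $C$ may change from line to line, but do not depend on $\tau$, $T$ or the protocol.

## 2. State preparation with open-loop control

### 2.1 Reduction to a pure state

We use linear trajectories [13]. Let $\mathbb E_0$ denote the ostensible average, under which $R$ is a Wiener process with filtration $\mathcal F_t$. For any protocol, the unnormalized state is $e^{-t/2}M_tM_t^\dagger/2$, where
$$
dM=\tfrac12(n\cdot\sigma)M\,dR+\tfrac18M\,dt,\qquad M_0=\mathbb 1 .\tag{3}
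$$
Its trace is the density of the actual probability with respect to the ostensible one. Since $\det M=1$, the eigenvalues of $M_TM_T^\dagger$ are $e^{\pm d}$ for some $d\ge0$. The error of the protocol is therefore $\epsilon=e^{-T/2}\mathbb E_0e^{-d}$.

Fix a unit vector $\psi\in\mathbb C^2$. Let $r_t$ be the Bloch vector of $M_t\psi/\|M_t\psi\|$, and define
$$Z_t=e^{t/6}\|M_t\psi\|^{-2}.$$
For every protocol we claim that
$$
e^{2T/3}\epsilon\le\mathbb E_0Z_T\quad\text{for each }\psi,\qquad
\int\mathbb E_0Z_T\,d\psi\le(3+T)\,e^{2T/3}\epsilon,\tag{4}
$$
where $d\psi$ is the uniform probability measure.

The first inequality follows from $\|M_T\psi\|^2\le e^d$. For the second, note that $\|M_T\psi\|^2$ is uniformly distributed on $[e^{-d},e^d]$. Its inverse thus has mean $d/\sinh d\le(1+2d)e^{-d}$. Now apply Jensen's inequality to the concave function $x(1-2\ln x)$, and use $\mathbb E_0e^{-d}\ge1/\mathbb E_0e^d\ge e^{-T/2}/2$.

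Let $U(T)$ be the infimum of $\mathbb E_0Z_T$ over protocols with delay $\tau$. By rotational symmetry it does not depend on $\psi$. Conditional on the record up to a stopping time $s\le T$, the rest of a protocol is again a protocol with delay $\tau$. Hence
$$
\mathbb E_0[Z_T\mid\mathcal F_s]\ge Z_s\,U(T-s).\tag{5}
$$
In particular $\ln U$ is superadditive. Equation (7) below shows that $-T/3\le\ln U(T)\le2T/3$. Fekete's lemma and (4) now show that the limit in (2) exists, with
$$
S(\tau)=\tfrac43-2\lim_{T\to\infty}T^{-1}\ln U(T).\tag{6}
$$
It is non-increasing because a longer delay leaves fewer protocols.

### 2.2 Evolution on the Bloch sphere

An integral with no indicated variable is an average over the unit sphere, whose Laplacian is $\Delta$. Write
$$
z=n\cdot r,\qquad D=(n-zr)\cdot\nabla,\qquad X=D-z,\qquad L=\tfrac12D^2-zD.
$$
The $L^2$ adjoint of $D$ is $D^*=-D+2z$. Thus $X^*=-X$ and $L=-\frac12D^*D$.

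Itô's rule gives
$$
\begin{aligned}
dr&=(n-zr)(dR-z\,dt)-\tfrac12(r-zn)\,dt,\\
dZ&=Z\big[-z\,dR+(z^2-\tfrac13)\,dt\big].
\end{aligned}
$$
By Girsanov's theorem,
$$
\mathbb E_0Z_T=e^{-T/3}\,\tilde{\mathbb E}\exp\int_0^Tz_t^2\,dt,\tag{7}
$$
where under $\tilde{\mathbb E}$ the process $R+\int z\,dt$ is a Wiener process and $r_t$ has generator $L$.

For symmetric matrices write $A:B=\operatorname{tr}AB$ and $|A|^2=A:A$. Let $X_i$ be $X$ for the $i$th coordinate axis, and set
$$
Q(r)=rr^{\sf T}-\tfrac13\mathbb 1,\qquad A(t)=Q(n(t)),\qquad K_A=\tfrac12\sum_{ij}A_{ij}X_iX_j .
$$
Under $\mathbb E_0$ the drift of $Z_tf(r_t)$ is $Z_tGf(r_t)$, where
$$
G=L+A:Q=\tfrac12X^2+\tfrac16=\tfrac16\Delta+K_A .\tag{8}
$$
The last form uses $\sum_iX_i^2=\Delta-1$. For any traceless symmetric $A$ we also have
$$
K_A1=A:Q,\qquad\int(A:Q)\,Q=\tfrac2{15}A,\qquad\tfrac16\Delta Q=-Q.\tag{9}
$$

For a prescribed path of axes, define the propagator
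$$P_{s,t}f(r)=\mathbb E_0[Z_tf(r_t)/Z_s\mid r_s=r].$$
It preserves positivity, smoothness, and evenness under $r\to-r$. Since $G$ is symmetric, the adjoint $P_{s,t}^*$ is the propagator of the time-reversed path, and it solves $\dot f=Gf$.

### 2.3 The open-loop optimum

For any path of axes, define
$$
p_t=P_{0,t}^*1,\qquad g_t=\ln p_t-\int\ln p_t,\qquad\beta(t)=\tfrac12\int(Dg_t)^2\ge0 .
$$
From (8),
$$
\frac d{dt}\int\ln p_t=\beta,\qquad\dot g=Lg+\tfrac12(Dg)^2+A:Q-\beta.\tag{10}
$$
Combining the two inequalities in (4), we find for every $r$ that
$$
(3+t)\,P_{0,t}1(r)\ge\int p_t=e^{\int_0^t\beta\,ds}\int e^{g_t}\ge e^{\int_0^t\beta\,ds}.\tag{11}
$$
In particular $\int p_T\ge1$. Inserting this in (4) proves the error bound in Theorem 1(a).

To attain the exponent, and again in Sec. 4.1, we switch rapidly between axes. Let $n_1,\dots,n_6$ be the vertex axes of an icosahedron. Their projectors form a basis of the symmetric matrices and sum to $2\cdot\mathbb 1$. Hence, for every sufficiently small traceless symmetric $A$,
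$$\tfrac13\mathbb 1+A=\sum_j\pi_j\,n_jn_j^{\sf T},$$
with positive probabilities $\pi_j$ that are affine in $A$.

Let $A(t)$ be such a matrix, depending continuously on $t$ and on the path of $r$ up to $t-\tau$. In each period of length $h$, measure along $n_j$ for a time $\pi_jh$, evaluating $\pi_j$ at the start of the period. On $[0,T]$ the laws of $M$ are tight, with all moments bounded uniformly in $h$. Every limit as $h\to0$ solves the martingale problem for (3) with $n\,dR$ replaced by $\sum_j\sqrt{\pi_j}\,n_j\,dR_j$, where the $R_j$ are independent. That equation has a unique solution, obtained in steps of length $\tau$. Since $Z_T\le e^{T/6}\|M_T\|^2$, the mean of $Z_T$ converges too.

For upper bounds on $U(T)$ we may therefore use $G=\Delta/6+K_{A(t)}$ with any such $A(t)$. The choice $A=0$ is the isotropic measurement of [5, 6]. It gives $U(T)\le1$, which completes the proof of Theorem 1(a).

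## 3. Rapid state preparation with a short delay

By (6) and (7), $S=2-2\lambda$, where $\lambda$ is the growth rate of $\inf\tilde{\mathbb E}\exp\int_0^Tz^2dt$. Without delay one can keep $z=0$. With delay one cannot, since recent kicks to the state are unknown. However, the *directions* of those kicks are known, and this can be exploited.

Assume $\tau\le1$, and put
$$u(t,s)=n(t)\cdot r_s,\qquad c(t,s)=n(t)\cdot n(s).$$
The axis $n(t)$ is fixed at time $t-\tau$. For $s\ge t-\tau$, the drift of $u^2$ in the variable $s$ under $\tilde{\mathbb E}$ is therefore
$$
Lu^2=c^2-5cz_su+(5z_s^2-1)u^2.\tag{12}
$$
Consequently, for $t\ge\tau$,
$$
\tilde{\mathbb E}[z_t^2\mid\mathcal F_{t-\tau}]=u(t,t-\tau)^2+\tilde{\mathbb E}\Big[\int_{t-\tau}^t\big(c^2+O(z_s^2+u^2)\big)ds\,\Big|\,\mathcal F_{t-\tau}\Big].\tag{13}
$$
The new axis should thus be perpendicular to the last known state, and as nearly perpendicular as possible to the recent axes.

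### 3.1 Spinning the measurement axis

Take $\psi$ to be the $+1$ eigenvector of $\sigma_z$. Let $O_t$ be the rotation given by the $SU(2)$ matrix whose first column is $M_t\psi/\|M_t\psi\|$, with $O_t=\mathbb 1$ for $t\le0$. Then $O_te_z=r_t$, and $O_t$ is an Itô process with bounded coefficients. Choose
$$
n(t)=O_{t-\tau}\,(\cos\omega t,\ \sin\omega t,\ 0)^{\sf T}.\tag{14}
$$

Let $t\ge2\tau$ and $t-\tau\le s\le t$. Since $n(t)\perp r_{t-\tau}$, we have
$$z_s=n(s)\cdot(r_s-r_{s-\tau}),\qquad u(t,s)=n(t)\cdot(r_s-r_{t-\tau}).$$
Both have mean square $O(\tau)$ given $\mathcal F_{t-2\tau}$. Also,
$$c(t,s)-\cos\omega(t-s)=n(s)\cdot(O_{t-\tau}-O_{s-\tau})(\cos\omega t,\sin\omega t,0)^{\sf T}.$$
This has mean $O(\tau)$ and mean square $O(\tau)$ given $\mathcal F_{s-\tau}$. Hence (13) gives, uniformly in $\omega$,
$$
\tilde{\mathbb E}[z_t^2\mid\mathcal F_{t-2\tau}]\le\ell:=\frac\tau2\Big(1+\frac{\sin2\omega\tau}{2\omega\tau}\Big)+C\tau^2.\tag{15}
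$$

To bound the exponential moment, round $T$ up to a multiple of $2\tau$. Write $\int_{2\tau}^Tz^2dt$ as the average over $v\in[0,2\tau]$ of $\sum_{j\ge1}2\tau z_{v+2j\tau}^2$. Apply Jensen's inequality to this average. Then use $e^{2\tau z^2}\le1+(e^{2\tau}-1)z^2$ and condition successively. The result is
$$
\lambda\le\frac{e^{2\tau}-1}{2\tau}\,\ell=\ell+O(\tau^2).
$$

The choice $\omega=x_*/2\tau$ gives $\lambda\le c_*\tau/2+O(\tau^2)$. The choice $\omega=0$ keeps $M$ real and $n$ in the $x$–$z$ plane, and gives a growth rate of at most $\tau+O(\tau^2)$.

### 3.2 Optimality

Take any protocol and any $\psi$. Define
$$
\mathcal I=\tilde{\mathbb E}\int_0^Tz_t^2\,dt,\qquad\mathcal J=\tilde{\mathbb E}\iint_{[0,T]^2}k(t-s)\,c(t,s)^2\,ds\,dt,
$$
where $k=\frac12$ on $[-\tau,\tau]$ and $k=0$ elsewhere. For $|t-s|\le\tau$ we have $\tilde{\mathbb E}u(t,s)^2\le2\tilde{\mathbb E}z_t^2+C\tau$. Integrating (13) therefore gives
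$$
\mathcal I\ge\mathcal J-\tau^2-C\tau(\mathcal I+\tau T).\tag{16}
$$

To bound $\mathcal J$, introduce $Y_t=n(t)n(t)^{\sf T}-\frac12(\mathbb 1-r_tr_t^{\sf T})$. Direct multiplication shows that
$$
|Y_t|^2=\tfrac12+z_t^2,\qquad Y_t:Y_s\le c(t,s)^2-\tfrac12+\tfrac12\big[u(t,s)^2+u(s,t)^2\big].
$$
The Fourier transform of $k$ is $(\sin\omega\tau)/\omega\ge(c_*-1)\tau$. By Plancherel's theorem, on every trajectory,
$$
\iint_{[0,T]^2}k(t-s)\,Y_t:Y_s\,ds\,dt\ge(c_*-1)\,\tau\int_0^T|Y_t|^2dt.
$$
It follows that
$$\mathcal J\ge\tfrac12c_*\tau T-\tau^2-C\tau(\mathcal I+\tau T).$$
With (16), this gives $\mathcal I\ge(c_*\tau/2-C\tau^2)T-C$. Jensen's inequality gives $\tilde{\mathbb E}\exp\int_0^T z^2dt\ge e^{\mathcal I}$. Thus $\lambda=c_*\tau/2+O(\tau^2)$.

### 3.3 A single control axis

Suppose now that $n(t)\perp e_y$ at all times, with $\psi$ still arbitrary. Equation (12), with $e_y$ in place of $n(t)$, gives
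$$\tilde{\mathbb E}\int_0^T(e_y\cdot r_s)^2ds\le1+5\mathcal I.$$
The vector $n(t)\times n(s)$ is parallel to $e_y$. Expanding its cross product with $r_s$ gives
$$
1-c(t,s)^2\le(e_y\cdot r_s)^2+2z_s^2+2u(t,s)^2 .
$$
Hence $\mathcal J\ge\tau T-C-C\tau(\mathcal I+\tau T)$, and (16) yields $\mathcal I\ge(\tau-C\tau^2)T-C$.

This holds for every $\psi$, so (4), (7) and Jensen's inequality turn it into a lower bound on the error. The bound matches protocol (14) with $\omega=0$. Restoring units by $\tau\to2\gamma\tau$ completes the proof of Theorem 1(b).

## 4. Rapid state preparation with a long delay

Throughout this section $\tau$ is large, and for $t\ge\tau$ we abbreviate
$$
\delta=e^{-\tau},\qquad r^\circ=r_{t-\tau},\qquad Q^\circ=Q(r^\circ),\qquad P=P_{t-\tau,t}.
$$
Let $\Lambda=(1-\Delta)^{1/2}$, and let $\|f\|_k=\|\Lambda^kf\|_{L^2}$ be the Sobolev norms. All norms of propagators refer to even functions. On these, the isotropic propagator $P^0_t=e^{t\Delta/6}$ has eigenvalues $1,e^{-t},e^{-10t/3},\dots$. We write $O^*(x)$ for a quantity bounded by $e^{o(\tau)}x$, uniformly in time and in the protocol.

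We will use the following rule twice. Let $f_t$ be a smooth, $\mathcal F_{t-\tau}$-measurable function on the sphere. Suppose it is Lipschitz in $t$, with deterministic bounds on its derivatives over finite time intervals. Then
$$
Z_{t-\tau}\,Pf_t(r^\circ)\quad\text{has drift}\quad Z_{t-\tau}\,P(Gf_t+\dot f_t)(r^\circ)\tag{17}
$$
in the filtration $(\mathcal F_{t-\tau})$. Indeed, the axes up to time $t$ are fixed by time $t-\tau$, so the process equals $\mathbb E_0[Z_tf_t(r_t)\mid\mathcal F_{t-\tau}]$. Now apply Itô's rule, and recall that the projection of a martingale onto a smaller filtration is a martingale.

### 4.1 Asymptotically optimal control

The controller's prediction of $r_t$ retains a quadrupole moment of order $\delta$. We cancel it by a slight anisotropy of the measurement. Set $r_t=r_0$ for $t<0$, and use the switching scheme of Sec. 2.3 with
$$
\dot{\bar Q}=\tau(Q^\circ-\bar Q),\quad\bar Q(0)=0,\qquad a=-\tfrac{15}2\delta\,\bar Q,\qquad A=\dot a+a.\tag{18}
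$$

Here $|A|\le C\tau\delta$. In the inner product of the $k$th Sobolev space,
$$
\langle f,Gf\rangle_k\le-\tfrac16\big(\|f\|_{k+1}^2-\|f\|_k^2\big)+C_k|A|\,\|f\|_{k+1}^2\le C_k|A|\,\|f\|_k^2
$$
for large $\tau$. Propagators over times up to $\tau$ thus have norm at most 2 in each fixed Sobolev space. Applying Duhamel's formula twice, and then (9), gives
$$
\begin{aligned}
PQ(r^\circ)&=\delta Q^\circ+\int_{t-\tau}^te^{-(t-s)}\,P^0_{s-t+\tau}K_{A(s)}Q(r^\circ)\,ds+O^*(\delta^2)\\
&=\delta Q^\circ+\tfrac2{15}a(t)+O^*(\delta^2).
\end{aligned}\tag{19}
$$
In the second line we used $P^0_vK_AQ=\frac2{15}A+O(e^{-v}|A|)$. In the same way, $Ph=\int h+O^*(\delta)\|h\|_4$ for even $h$.

Take $f_t=1-a:Q+|a|^2/15$. Then
$$
Gf_t+\dot f_t=2a:Q-K_A(a:Q)+\tfrac2{15}a:(A-a)+O^*(\delta^3).
$$
Since $\int K_A(a:Q)=\frac2{15}A:a$ and $|Q^\circ|^2=\frac23$, we obtain
$$
\begin{aligned}
P(Gf_t+\dot f_t)(r^\circ)&=2\delta\,a:Q^\circ+\tfrac2{15}|a|^2+O^*(\delta^3)\\
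&=-5\delta^2+\tfrac{15}2\delta^2|Q^\circ-\bar Q|^2+O^*(\delta^3).
\end{aligned}
$$
By (17) and (18), the process
$$
Z_{t-\tau}\Big[Pf_t(r^\circ)+\frac{15\delta^2}{4\tau}|Q^\circ-\bar Q|^2\Big]=[1+o(1)]\,Z_{t-\tau}
$$
has drift $-[5+O(1/\tau)]\delta^2Z_{t-\tau}$. Equation (6) then gives
$$
S(\tau)\ge\tfrac43+[10-o(1)]\,\delta^2.\tag{20}
$$

### 4.2 The cost of anisotropy

The converse is harder, because a general protocol need not be close to isotropic. A controller could preserve its knowledge of the state by using an uneven distribution of axes. We show that this has a cost, measured by the function $\beta$ of Sec. 2.3.

The next two lemmas hold for every path of axes. For a time interval $I$, put
$$\alpha(I)=\sup_{s,t\in I}\Big|\int_s^tA(v)\,dv\Big|.$$

**Lemma 1.** *If $I$ has unit length and $B_I=\int_I\beta\,dt$, then $\alpha(I)\le CB_I^{1/4}$.*

*Proof.* As $\alpha\le1$, we may assume that $B_I$ is small. Let $y(t)=\int g_tQ$. By (9) and (10),
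$$
\dot y=\tfrac2{15}A+O(\sqrt\beta+\beta).\tag{21}
$$
The integral of the error term over $I$ is $O(\sqrt{B_I})$. Componentwise $D^*r=3Qn$, so
$$|yn|=\tfrac13\Big|\int r\,Dg\Big|\le\sqrt\beta.$$
Let $\bar y=\max_I|y|$. Since $y:A=n\cdot yn$, Eq. (21) shows that $|y|^2$ varies by at most $C(1+\bar y)\sqrt{B_I}$ on $I$.

Next,
$$
\frac d{dt}\operatorname{tr}y^3=\tfrac25|yn|^2-\tfrac2{15}|y|^2+O\big(|y|^2(\sqrt\beta+\beta)\big).
$$
Because $y$ is traceless, $|\operatorname{tr}y^3|=3|\det y|\le3|y|^2|yn|$. Choose one time in the first third of $I$ and one in the last third at which $\beta\le3B_I$. Integrating between them gives
$$\min_I|y|^2\le CB_I+C\bar y^2\sqrt{B_I}.$$
Together with the bound on the variation, this gives $\bar y^2\le C\sqrt{B_I}$. Integrating (21) proves the lemma. ∎

**Lemma 2.** *Fix $k$. Let $I=[s,t]$ have length at most 1, and let $V$ be $P_{s,t}$ or $P_{s,t}^*$. Then*
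$$\|V\|_{k\to k}\le C_k,\qquad\|V-P^0_{t-s}\|_{k+4\to k}\le C_k\,\alpha(I).$$
*If $I$ has unit length, then $\|V-P^0_1\|_{k\to k}\to0$ as $\alpha(I)\to0$, uniformly in the axes.*

*Proof.* By time reversal and translation it suffices to consider $\dot f=Gf$, starting at time 0 with $\|f_0\|_k=1$. We use standard facts about pseudodifferential operators [14]: both $\Lambda^j$ and $[X,\Lambda^j]$ have order $j$, and operators of order zero are bounded on $L^2$, as are their commutators with $X$.

Put $F=\Lambda^kf$. Then $\dot F=\frac12\tilde X^2F+\frac16F$, where $\tilde X=\Lambda^kX\Lambda^{-k}$ differs from $X$ by an operator of order zero. Hence, in $L^2$ norms,
$$
\frac d{dt}\|F\|^2\le-\tfrac12\|XF\|^2+C_k\|F\|^2 .
$$
This proves the first bound, and also $\int_I\|XF\|^2dt\le C_k$.

Let $\bar A(t)=\int_0^tA\,dv$. In Duhamel's formula for $V-P^0$, write $K_A=\partial_tK_{\bar A}$ and integrate by parts in time. Every resulting term contains a factor $\bar A$ and at most four derivatives. This proves the second bound.

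For the last claim we use the symmetric order-zero operator $\Gamma_t=\Lambda^{-1}K_{\bar A(t)}\Lambda^{-1}$. Both $\Gamma_t$ and $[X,\Gamma_t]$ have norm $O(\alpha)$. Moving one factor of $\tilde X$ across the inner product gives
$$|\langle\dot F,\Gamma F\rangle|\le C_k\alpha\,(\|XF\|^2+\|F\|^2).$$
Now integrate $\frac d{dt}\langle F,\Gamma F\rangle$ over $[0,1]$. Since $K_A=\frac12X^2+\frac16\Lambda^2$, we get
$$
\tfrac16\int_0^1\|F\|^2dt\le\tfrac12\int_0^1\|X\Lambda^{-1}F\|^2dt+C_k\alpha .
$$
The identity $X^2\Lambda^{-1}=X\Lambda^{-1}X+X[X,\Lambda^{-1}]$ implies
$$
\|X\Lambda^{-1}F\|^2\le C(\|XF\|+\|F\|)\,\|f\|_{k-1}.
$$
The Cauchy–Schwarz inequality and the first bound, at orders $k$ and $k-1$, now give
$$\|f_1\|_k^2\le C_k(\alpha+\|f_0\|_{k-1}).$$

On the span of the spherical harmonics of degree greater than $l$, both $V$ and $P^0_1$ therefore have norm at most $C_k(\alpha+1/l)^{1/2}$. On the remaining harmonics their difference has norm at most $C_k\alpha l^4$. Let $\alpha\to0$ and then $l\to\infty$. ∎

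### 4.3 Loss of memory

Now fix any protocol and a horizon $T>\tau$. Evaluate $p_t$, $g_t$ and $\beta(t)$ along the axes actually used, so that they are $\mathcal F_{t-\tau}$-measurable. Put
$$
B(t)=\int_{t-\tau}^t\beta\,ds,\qquad\theta(t)=\beta(t)+\beta(t-\tau)+B(t)/\tau .
$$
Let $t_*$ be the first $t\in[\tau,T]$ with $B(t)\ge\tau^{1/4}$, or $T$ if there is none. In this subsection we assume $t_*>\tau$ and take $\tau\le t\le t_*$.

We write $\wedge^2V$ for the restriction of $V\otimes V$ to antisymmetric tensors. Its norm is the product of the two largest singular values of $V$.

**Lemma 3.** *For each fixed $k$, and all $s\le t_*$,*
$$
\|P\|_{k\to k}=O^*(1),\qquad\|\wedge^2P\|_{k\to k}=O^*(\delta),\tag{22}
$$
$$
\|P-P^0_\tau\|_{6\to2}=O^*(\theta^{1/4}),\qquad\|\wedge^2P-\wedge^2P^0_\tau\|_{6\to2}=O^*(\delta\theta^{1/4}),\tag{23}
$$
$$
\beta(s)=O^*(1),\qquad\|g_s\|_k+\|e^{\pm g_s}-1\|_k=O^*(\beta(s)^{3/8}).\tag{24}
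$$

*Proof.* Fix a small $\nu>0$; constants in this proof may depend on $k$ and $\nu$. Call a unit interval *good* if its propagator and the adjoint are both within $\nu$ of $P^0_1$ in the $k\to k$ norm. By Lemmas 1 and 2, at most $C\tau^{1/4}$ of any $\lfloor\tau\rfloor$ consecutive unit intervals in $[0,t_*]$ are not good.

A good interval contributes a factor of at most $1+\nu$ to the norm of a propagator, and at most $(1+\nu)(e^{-1}+\nu)$ to the norm of its antisymmetric square. Every other interval contributes a bounded factor. Since $\nu$ is arbitrary, these two norms are $O^*(1)$ and $O^*(e^{-v})$ for any subinterval of length $v\le\tau$. This proves (22).

For (23), replace the factors of $P$ by isotropic ones, one unit interval at a time. By Lemmas 1 and 2, each difference has $6\to2$ norm $O(B(t)^{1/4})$. The remaining factors obey the bounds just proved, and there are $O(\tau)$ terms.

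For (24) we may take $k\ge2$. Let $q_s=\|p_s-\int p_s\|_k/\int p_s$. Since $A:Q\ge-\frac13$, we have $\int p_{s+1}\ge e^{-1/3}\int p_s$. A good interval therefore gives
$$q_{s+1}\le0.6\,q_s+2\nu.$$
Any interval of length at most 1 multiplies $1+q$ by at most $C$. As $q_0=0$, it follows that $q_s\le\exp(C\tau^{1/4})$ for all $s\le t_*$.

Every such $s$ comes at most $C\tau^{3/4}$ after either time 0 or the end of a run of $\lceil\sqrt\tau\,\rceil$ good intervals. At that earlier time $q\le6\nu$, so $\max p/\min p\le2$ by Sobolev embedding. By positivity of the propagator, this ratio grows by at most a factor $e$ per unit time. Hence $\max p_s/\min p_s=O^*(1)$. Together with the bound on $q_s$, this shows that $\beta(s)$ and every fixed Sobolev norm of $g_s$ and $e^{\pm g_s}$ are $O^*(1)$.

It remains to gain the factor $\beta^{3/8}$. If $\vartheta$ is the polar angle from $n$, then $Dg=-\sin\vartheta\,\partial_\vartheta g$. This vanishes at both poles, so $|\partial_\vartheta g|\le C\sup|\nabla Dg|$. Integrating from a pole and using $\int g=0$ gives $\|g\|_0\le C\|Dg\|_3$. Now interpolate:
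$$
\|Dg\|_3\le\|Dg\|_0^{1-3/j}\|Dg\|_j^{3/j},\qquad\|g\|_k\le\|g\|_0^{1-k/j}\|g\|_j^{k/j}.
$$
Choosing $j>\max(3,k)$ with $(1-3/j)(1-k/j)\ge\frac34$ gives $\|g\|_k=O^*(\beta^{3/8})$. The chain rule gives the same bound for $e^{\pm g}-1$. ∎

We apply Lemma 3 to the test function $f=e^{-g_t}$. By (8) and (10),
$$
Gf+\dot f=\beta f+h,\qquad h=-2e^{-g}Lg.\tag{25}
$$
Lemma 3 gives $Pf=1+O^*(\theta^{1/4})$ everywhere on the sphere. Equation (11), applied to the axes in $[t-\tau,t]$, gives $P1\ge1/(3+\tau)$. Hence $1/Pf=O^*(1)$ as well. Note also that $\theta=O^*(1)$, so powers of $\theta$ may be lowered inside $O^*$.

Let $\mu$ be the probability measure with density proportional to $p_{t-\tau}$. For an even function $\phi$, define
$$
[\phi,f]=P\phi(r^\circ)\,\mu(Pf)-Pf(r^\circ)\,\mu(P\phi).
$$
By Sobolev embedding this is a bounded linear functional of $(\wedge^2P)(\phi\wedge f)$, in the norm of order 2. Moreover, $\mu(P\phi)=\int p_t\phi\,/\int p_{t-\tau}$.

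First take $\phi=1$. Then $\mu(P1)/\mu(Pf)=\int e^{g_t}\ge1$, and (22) gives
$$
\frac{P1(r^\circ)}{Pf(r^\circ)}=[1+o(1)]\int e^{g_t}.\tag{26}
$$

Next take $\phi=h$. Here $\mu(Ph)=0$, because $\int Lg=0$. In $[h,f]$, replace $P$ by $P_\tau^0$. By (23) and (24), the error is $O^*(\delta\theta^{5/8})$. Then replace $f$ by 1, $h$ by $-2Lg$, and $\mu$ by the uniform measure. Since $\|\wedge^2P_\tau^0\|=\delta$, the further error is $O^*(\delta\theta^{3/4})$.

What remains is $P^0_\tau(-2Lg)(r^\circ)$. Harmonics of degree four or more contribute $O^*(\delta^3)$. The degree-two part of the kernel of $P_\tau^0$ is
$$w(r)=\tfrac{15}2\delta\,Q^\circ:Q(r),$$
and $\int(-2Lg)\,w=\int Dg\,Dw$. Dividing by $Pf(r^\circ)\mu(Pf)$, we conclude that
$$
\frac{Ph(r^\circ)}{Pf(r^\circ)}=\int Dg\,Dw+O^*(\delta\theta^{5/8}+\delta^3).\tag{27}
$$

### 4.4 Optimality

Fix $0<\kappa<\frac14$, and suppose first that $t_*>\tau$. Completing the square gives
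$$
\beta+\int Dg\,Dw\ge4\kappa\beta-\frac1{2(1-4\kappa)}\int(Dw)^2.\tag{28}
$$
The quantity $\frac12\int(Dw)^2$ is a quadratic form in $n$, invariant under rotations about $r^\circ$. Its mean over three orthogonal axes is $-\frac16\int w\Delta w=\int w^2=5\delta^2$. Therefore
$$
\tfrac12\int(Dw)^2=\delta^2(5+c_0\,A:Q^\circ)
$$
for an absolute constant $c_0$.

We remove the term $A:Q^\circ$ by using (21). Define
$$
\Phi_t=Z_{t-\tau}\Big[Pf(r^\circ)+\frac{15c_0\delta^2}{2(1-4\kappa)}\,y(t):Q^\circ\Big].
$$
The second term has relative size $O^*(\delta^2)$, so $\Phi_t>0$ up to time $t_*$. Its contribution to the drift is
$$\frac{c_0\delta^2}{1-4\kappa}\,Z_{t-\tau}\big[A:Q^\circ+O^*(\theta^{1/4})\big].$$
Combine this with (17), (25), (27) and (28), and recall that $Pf=1+O^*(\theta^{1/4})$. Up to time $t_*$, the drift of $\Phi_t$ is at least
$$
\Phi_t\Big[4\kappa\beta-\frac{5\delta^2}{1-4\kappa}-O^*\big(\delta\theta^{5/8}+\delta^2\theta^{1/4}+\delta^3\big)\Big].
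$$
By Young's inequality the error is at most $\kappa\theta+O^*(\delta^{8/3})$. For large $\tau$ the drift is thus at least $\Phi_t(4\kappa\beta-\kappa\theta-\zeta)$, where
$$\zeta=\Big(\frac5{1-4\kappa}+\kappa\Big)\delta^2.$$

Since $\int_\tau^t\theta\,ds\le3\int_0^t\beta\,ds$, we have
$$\int_\tau^t(4\kappa\beta-\kappa\theta)\,ds\ge\kappa\int_0^t\beta\,ds-B(\tau).$$
Optional stopping therefore gives
$$
\mathbb E_0\Big[\Phi_{t_*}\exp\Big(\zeta t_*-\kappa\int_0^{t_*}\beta\,ds\Big)\Big]\ge e^{-B(\tau)}\Phi_\tau\ge\frac1{2(3+\tau)}.
$$
The last step uses (11) and (26) at $t=\tau$. Equation (26) also shows that $\mathbb E_0[Z_{t_*}\mid\mathcal F_{t_*-\tau}]\ge\Phi_{t_*}/2$. Hence
$$
\mathbb E_0\Big[Z_{t_*}\exp\Big(\zeta t_*-\kappa\int_0^{t_*}\beta\,ds\Big)\Big]\ge c_1:=\frac1{4(3+\tau)}.\tag{29}
$$
If instead $t_*=\tau$, then (29) follows directly from (11), since the axes up to time $\tau$ are deterministic.

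We now prove that $U(T)\ge c_1e^{-\zeta T}$, by induction on $\lceil T/\tau\rceil$. For $T\le\tau$ this follows from (11). For larger $T$ we claim that
$$
U(T-t_*)\ge\exp\Big(-\zeta(T-t_*)-\kappa\int_0^{t_*}\beta\,ds\Big).\tag{30}
$$
If $t_*=T$, this holds because $U(0)=1$. Otherwise $\int_0^{t_*}\beta\,ds\ge\tau^{1/4}$. For large $\tau$ we have $e^{-\kappa\tau^{1/4}}\le c_1$, so (30) follows from the induction hypothesis at $T-t_*\le T-\tau$. Equations (5), (29) and (30) now give $\mathbb E_0Z_T\ge c_1e^{-\zeta T}$ for every protocol, which closes the induction.

By (6), $S\le\frac43+2\zeta$. Since $\kappa$ is arbitrary, this matches (20). In the original units $\delta^2=e^{-4\gamma\tau}$, and Theorem 1 is proved.

## 5. Rapid state preparation with the detector left on

If the detector stays on, the state must end up aligned with the measurement axis, where it is no longer disturbed. We therefore follow the purification with an alignment stage.

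### 5.1 Short delays

Purify until time $T_1=T-j_0\tau$, with error at most $2\epsilon_\tau(T_1)$. Then use $j_0$ rounds of length $\tau$, numbered from 0, with a fixed axis $n_j$ in round $j$.

Let $b_j$ be the Bloch vector at the start of round $j$, computed as if the qubit had been in the leading eigenstate of $\rho(T_1)$. Take $n_0$ arbitrary, $n_j=b_{j-1}$ for $j\ge1$, and $m=n_{j_0}$. These choices respect the delay.

On average, a round multiplies the components perpendicular to its axis by $e^{-\tau/2}$. If the qubit was indeed in the leading eigenstate, the misalignment $e_j=1-\mathbb E[n_j\cdot b_j]$ therefore obeys
$$
e_j=(1-e^{-\tau/2})\,\mathbb E\big[1-(n_{j-1}\cdot b_{j-1})^2\big]\le\tau e_{j-1}.
$$
The other eigenstate has weight $(1-|b(T_1)|)/2$ and error at most 2. By linearity, the total error is at most $2\epsilon_\tau(T_1)+2\tau^{j_0}$.

For small $\tau$, take $j_0=\lceil T/\ln(1/\tau)\rceil$, so that $\tau^{j_0}\le e^{-T}$. Then
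$$
S(\tau)\Big(1-\frac\tau{\ln(1/\tau)}\Big)\le S_{\rm on}(\tau)\le S(\tau).
$$
With Theorem 1(b), this proves the expansion in Theorem 2.

### 5.2 Arbitrary delays

Fix $0<\tau<\infty$. Write $MM^\dagger=N\mathbb 1+v\cdot\sigma$, so that $N^2-|v|^2=1$. Suppose the axis $n$ is fixed on $[T-\tau,T]$, and $m=\pm n$ is chosen by the sign of $n\cdot v$ at time $T-\tau$. Evaluating everything at that time, the error is
$$
e^{-(T-\tau)/2}\,\mathbb E_0\big[N-|n\cdot v|\big]\le e^{-(T-\tau)/2}\,\mathbb E_0\big[|n\times v|+1/N\big].\tag{31}
$$
The prefactor alone corresponds to a speed-up of 1. It suffices to make both terms in the last average exponentially small in $T$.

Until a time $T_1$, use a protocol with $\mathbb E_0Z_{T_1}\le2$, which exists by Sec. 2.3. Then $\mathbb E_0N_{T_1}^{-1}\le4e^{-T_1/6}$ and $\mathbb E_0|v_{T_1}|\le e^{T_1/2}$. From $T_1$ to $T-\tau$, use rounds of length $2\tau$ with a fixed axis in each.

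Within a round the transverse part $v_\perp$ of $v$ is constant, while an increment $\xi$ of $R$ multiplies $N\pm n\cdot v$ by $e^{\pm\xi}$. Let $\chi$ be the value of $n\cdot v$ at the end of the round. Given the mid-round values of $N$ and $v$, its first two ostensible moments satisfy
$$\chi_1=e^{\tau/2}\,n\cdot v,\qquad 0<\chi_2\le e^{2\tau}N^2.$$
Choose the next axis $n'$ parallel to $n+(\chi_1/\chi_2)v_\perp$. This uses only mid-round data, so it respects the delay. At the end of the round,
$$|n'\times v|\le|1-\chi\chi_1/\chi_2|\,|v_\perp|.$$

By the Cauchy–Schwarz inequality, the factor multiplying $|v_\perp|$ has conditional mean at most $[1-e^{-\tau}(n\cdot v/N)^2]^{1/2}$, evaluated at mid-round. There $\operatorname{artanh}(n\cdot v/N)$ is Gaussian with variance $\tau$, given the state at the start of the round. So $|n\cdot v/N|\ge\frac12$ with a probability bounded below in terms of $\tau$ alone. Each round therefore shrinks $\mathbb E_0|n\times v|$ by a fixed factor less than 1. Take $T_1=\varphi T+O(\tau)$, with $\varphi>0$ small enough. The first term in (31) is then exponentially small.

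For the second term, $dN/N=(n\cdot v/N)\,dR+dt/2$. For $0<s<1$, the drift of $N^{-s}$ is thus at most $\frac12s^2N^{-s}$ under any protocol. Using $N\ge1$ and Jensen's inequality,
$$
\mathbb E_0N_{T-\tau}^{-1}\le\mathbb E_0N_{T-\tau}^{-s}\le4\exp\big(\tfrac12s^2T-\tfrac16sT_1\big).
$$
This is exponentially small for $s<\varphi/3$. Hence $S_{\rm on}(\tau)>1$, and Theorem 2 is proved.

## 6. Comparison of constraints

Table 1 collects the optimal speed-ups, in the original units.

| Constraint | Optimal long-time speed-up | Source |
|---|---|---|
| None | $2$ | [2–4] |
| Short delay | $2-2c_*\gamma\tau+O(\gamma^2\tau^2)$ | Sec. 3 |
| Short delay, detector left on | $2-2c_*\gamma\tau+o(\gamma\tau)$ | Sec. 5.1 |
| Short delay, one control axis | $2-4\gamma\tau+O(\gamma^2\tau^2)$ | Sec. 3 |
| Long delay | $4/3+[10+o(1)]e^{-4\gamma\tau}$ | Sec. 4 |
| Open loop | $4/3$ | attained in [5], optimal by Sec. 2 |
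| Any finite delay, detector left on | greater than $1$ | Sec. 5.2 |
| Efficiency $0<\eta<1$ | $1$ | [9] |

*Table 1. Speed-ups relative to a fixed-axis measurement of the same efficiency. Detection is efficient except in the last row.*

To first order, a single control axis loses $2/c_*\approx2.6$ times as much speed-up as necessary. The remedy is to rotate the measurement axis about the estimated state at angular frequency $x_*/2\tau\approx2.25/\tau$. This is of no use without delay, because all unbiased axes are then equivalent. With delay they differ, since the unknown part of the back-action lies along the axes used most recently.

The table also sharpens the comparison made in [1]. For the long-time rate, and with an optimal controller, inefficiency is the more serious imperfection. Any detection loss removes the speed-up [9], whereas no finite delay does.

## 7. Discussion

For an efficiently monitored qubit there is no critical delay beyond which feedback becomes useless. The optimal speed-up leaves Jacobs' value linearly in $\tau$ and approaches the open-loop value exponentially. The gain over open-loop control is very small when $\gamma\tau\gg1$, so the practical caution expressed in [1] remains justified in that regime.

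Several ingredients of the proofs are classical. The average $d/\sinh d$ behind (4) is Harish-Chandra's spherical function for $SL(2,\mathbb C)$. The open-loop bound is a time-dependent relative of the Donsker–Varadhan variational principle [15]. Rapid switching is the chattering argument of relaxed control theory [16], and the auxiliary operator in Lemma 2 follows the method of hypocoercivity [17].

We have not found a closed form for $S$ at intermediate delays, nor the long-delay limit of $S_{\rm on}$. Our protocols also assume unbounded control strength. It would be interesting to know how the spinning protocol (14) gives way to the nearly isotropic protocol (18) as the delay grows, and whether the change is abrupt.
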